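# The Minimax Denoising Loss Relative to Neural Network based Universal Discrete Denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how closely a denoiser that sees $n$ noisy symbols can approach the loss of the best sliding-window ReLU network with $W$ weights, $L$ layers and context size $k$. Moon (2017) gave a bound of order $n^{-1/4}$, exponential in the depth, for the network that minimizes the estimated loss. We prove that excess loss $\tilde O\big(k^{1/4}\sqrt{WL/n}+kWL/n\big)$ is attainable with high probability, for every clean sequence and with no constraint on the weights. The result covers all identifiable binary-input channels and all identifiable channels with positive transition probabilities. For wide networks of polylogarithmic depth, a lower bound on the erasure channel shows that the leading term is optimal up to logarithms. Minimizing the estimated loss cannot attain this rate: on the binary symmetric channel it incurs a factor $k^{1/2}$ in place of $k^{1/4}$. The main tool is a variance inequality for the excess loss over the Bayes denoiser that holds for every prior.

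## 1 Introduction

A universal discrete denoiser recovers a finite-alphabet sequence from the output of a known memoryless channel, without a model for the sequence. The DUDE of Weissman et al. (2005) competes with all sliding-window rules of context size $k$. Its excess loss grows exponentially in $k$, and Viswanathan and Ordentlich (2009) showed that such growth is unavoidable for this class. Neural DUDE (Moon et al., 2016) restricts attention to rules computed by a neural network, which it trains using an unbiased estimate of the loss.

Moon (2017) bounded the excess loss of the minimizer of that estimate by a quantity of order $n^{-1/4}$. We know of no later improvement of this bound. A better one, of order $\sqrt{kWL/n}$ up to logarithms, follows by combining the splitting argument used for DUDE with the VC dimension bounds of Bartlett et al. (2019). We take this stronger bound as our baseline. Its factor $\sqrt k$ looks natural, because the sequence holds only about $n/k$ disjoint windows.

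We show that the baseline is essentially exact for minimization of the estimated loss, but that the best possible factor is $k^{1/4}$. The reason is a property of Bayes denoisers. On a block of length $k$, the losses of two rules can differ by a random amount of order $k$. If one rule is Bayes optimal and the other is nearly as good on average, the root mean square of the difference is only $O(k^{3/4})$, whatever the prior.

The closest work in technique is that of Ordentlich (2020). He showed that parity-based denoisers mislead the loss estimator, and that adding a little noise lets one asymptotically match the better of two arbitrary denoisers on the binary symmetric channel. We use both ideas. Our loss surrogate also draws on risk estimation with auxiliary noise (Oliveira et al., 2021) and on extrapolation to zero added noise (Cook and Stefanski, 1994). Covering a class anew in epochs of doubling length is familiar from online learning (Lazaric and Munos, 2009).

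Section 2 fixes notation and Section 3 states the results. Section 4 derives the upper bound from three lemmas, and Section 5 lists open questions. The lemmas and the lower bounds are proved in the Appendix.

## 2 Notations and Preliminaries

The clean, noisy and reconstruction alphabets $\mathcal X,\mathcal Z,\hat{\mathcal X}$ are finite. An individual sequence $x^n$ passes through a memoryless channel $\mathbf\Pi$ and produces $Z^n$. The matrix $\mathbf\Pi$ is known and has full row rank, so its pseudoinverse satisfies $\mathbf\Pi\mathbf\Pi^\dagger=I$. The loss $\mathbf\Lambda$ is scaled to take values in $[0,1]$.

We assume $n\ge3$ and $1\le k\le n$. The letters $c,C$ denote positive constants that depend only on the alphabets and on $\mathbf\Pi$, and may change from line to line.

Our upper bound uses the following condition.

> **(P)** Each output symbol has positive probability either under every input or under exactly one input.

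It holds for every binary-input channel, every channel with positive entries, and every erasure channel, once outputs that never occur are discarded.

### 2.1 Neural DUDE

Let $\mathcal S$ be the set of maps $s:\mathcal Z\to\hat{\mathcal X}$. The estimated loss
$$\mathbf L(z,s)=\sum_x\mathbf\Pi^\dagger(z,x)\sum_{z'}\mathbf\Pi(x,z')\mathbf\Lambda(x,s(z'))$$
satisfies $\mathbb E_x\mathbf L(Z,s)=\mathbb E_x\mathbf\Lambda(x,s(Z))$.

The context of position $i$ is $\mathbf C_i=(Z_{i-k}^{i-1},Z_{i+1}^{i+k})$, padded with a fixed symbol at the ends of the sequence. A fully connected ReLU network without biases maps the one-hot encoding of $\mathbf C_i$ to $|\mathcal S|$ logits. It has $L$ hidden layers of widths $n_1,\dots,n_L$ and a weight vector $\mathbf w\in\mathbb R^W$. The largest logit, with ties broken in a fixed order, selects $s_i[\mathbf w]\in\mathcal S$. Put
$$\bar{\mathbf L}_n[\mathbf w]=\frac1n\sum_{i=1}^n\mathbf L(Z_i,s_i[\mathbf w]),\qquad \bar{\mathbf\Lambda}_n[\mathbf w]=\frac1n\sum_{i=1}^n\mathbf\Lambda\big(x_i,s_i[\mathbf w](Z_i)\big).$$

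The excess loss of a reconstruction $\hat X^n$ is
$$\mathrm{Reg}(\hat X^n)=\frac1n\sum_{i=1}^n\mathbf\Lambda(x_i,\hat X_i)-\min_{\mathbf w}\bar{\mathbf\Lambda}_n[\mathbf w].$$
The competing network is chosen with knowledge of both $x^n$ and $Z^n$. We write $\mathrm{Reg}(\hat{\mathbf w})$ for the excess loss of a minimizer $\hat{\mathbf w}$ of $\bar{\mathbf L}_n$.

Suppose the weights entering each node have norm at most $B$. Theorem 1 of Moon (2017) states that, with probability at least $1-\delta$,
$$\mathrm{Reg}(\hat{\mathbf w})\le C\left(\tilde C^{1/2}\Big(\frac kn\Big)^{1/4}+k\sqrt{\frac{\log(2/\delta)}n}\right),\qquad \tilde C=(2B)^{L+1}\sqrt{\tfrac{|\mathcal S|}2\,n_1\cdots n_L}.\tag{1}$$
Multiplying all weights by a positive number does not change $s_i[\mathbf w]$. Every $B>0$ therefore gives the same class of denoisers, and we impose no norm constraint.

## 3 Main Results

Let $e^d$ be the largest number of distinct vectors $(s_1[\mathbf w],\dots,s_n[\mathbf w])$ that the architecture can produce on $n$ fixed contexts. For $\delta\in(0,1)$ set
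$$D=d+\log(n/\delta).$$
The sign of a difference of two logits has VC dimension $O(WL\log W)$ (Bartlett et al., 2019). Sauer's lemma, applied to each ordered pair of logits, gives
$$d\le C\,WL\log W\log n.\tag{2}$$

**Theorem 1.** *Assume (P). For every architecture and every $\delta\in(0,1)$ there is a randomized denoiser $\hat X^n$ such that, for all $x^n\in\mathcal X^n$, with probability at least $1-\delta$,*
$$\mathrm{Reg}(\hat X^n)\le C\left(k^{1/4}\sqrt{\frac Dn}\,\log^{7/4}n+\frac{kD\log n}{n}\right).\tag{3}$$

*Remark:* The benchmark is the same as in (1). The rate improves from $n^{-1/4}$ to $n^{-1/2}$ up to logarithms, and the dependence on depth becomes polynomial. The proof uses the networks only through $d$, so the theorem holds for every class of sliding-window denoisers. Our denoiser is an optimal strategy in a finite zero-sum game. It need not be a network, and we do not claim that it is efficiently computable.

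The exponent $1/4$ comes from the next inequality. Let $X\in\mathcal X^m$ have an arbitrary law $\nu$, and let $Z\in\mathcal Z^m$ be its noisy version. Let $b_i(z)$ be a Bayes rule, that is, a minimizer over $a$ of $\mathbb E_\nu[\mathbf\Lambda(X_i,a)\mathbf 1\{Z=z\}]$. For $I\subseteq\{1,\dots,m\}$ and arbitrary maps $f_i:\mathcal Z^m\to\hat{\mathcal X}$, define
$$g(x,z)=\sum_{i\in I}\big[\mathbf\Lambda(x_i,f_i(z))-\mathbf\Lambda(x_i,b_i(z))\big].\tag{4}$$

**Theorem 2.** *Assume (P). For all $\nu$, $I$ and $(f_i)$,*
$$\mathbb E_\nu\, g(X,Z)^2\le C\big(m\,\mathbb E_\nu\, g(X,Z)+m^{3/2}\big).$$

*Remark:* Apart from the term $m^{3/2}$, this is the Bernstein condition of learning theory (Bartlett and Mendelson, 2006). Here it holds with no margin assumption and with arbitrary dependence among the coordinates of $X$.

For the lower bounds, call the architecture *wide* if all hidden layers have a common width $\omega$ and
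$$k\ge C_0\log^2n,\qquad \omega\ge k^{C_0},\qquad L\ge C_0\log^2k,\qquad n\ge k^2.$$
Here $C_0$ is a sufficiently large constant that depends only on the channel. A wide architecture has $W\asymp L\omega^2$.

**Theorem 3.** *Consider the binary erasure channel with erasure probability $1/2$, Hamming loss and a wide architecture. For every randomized denoiser there is an $x^n$ with*
$$\mathbb E\,\mathrm{Reg}(\hat X^n)\ge c\min\left\{1,\ k^{1/4}\sqrt{\omega^2/n}\right\}.$$

*Remark:* Suppose in addition that $L$ is polylogarithmic in $n$ and that $n\ge k^{3/2}W$. Theorem 3 and Theorem 1 with $\delta=1/n$ then show that the minimax expected excess loss is $k^{1/4}\sqrt{W/n}$, up to logarithmic factors.

Finally, no sharper analysis of $\hat{\mathbf w}$ could give (3).

**Proposition 4.** *(a) For every channel of full row rank and every $x^n$, with probability at least $1-\delta$, we have $\mathrm{Reg}(\hat{\mathbf w})\le C\sqrt{kD/n}$.*

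*(b) Consider the binary symmetric channel with crossover probability $p\in(0,1/2)$, Hamming loss and a wide architecture. Let $\Gamma=L^2\log W\log n$, and assume $k\ge C_0\Gamma^2$ and $n\ge C_0\Gamma^2k\omega^2$. Then for some $x^n$, with probability at least $1/2$, every minimizer $\hat{\mathbf w}$ satisfies*
$$\mathrm{Reg}(\hat{\mathbf w})\ge\frac c\Gamma\sqrt{\frac{k\omega^2}{n}}.$$

*Remark:* Part (a) is the baseline from the Introduction. Part (b) also shows that (1) cannot hold for all $B$. Take $k$ large, $\omega=\lceil k^{C_0}\rceil$, $L=\lceil C_0\log^2k\rceil$ and $n=k^2\omega^2$. Letting $B\to0$ in (1) with $\delta=1/4$ would give excess loss $O(k/\sqrt n)$, which contradicts (b). None of our proofs uses (1).

## 4 Proof of the Main Results

By minimax duality it suffices to denoise well under each prior on $x^n$, and we do so by applying Bayes rules block by block. Lemma 1 yields Theorem 2, which controls a single block. The clean blocks are dependent and are never observed, so the single-block bounds cannot simply be added. Lemmas 2 and 3 overcome this with an observable surrogate for the excess loss.

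### 4.1 Additional notations and definitions

Let $\mathcal Z_+$ be the set of outputs that are possible under every input. If it is empty, then $Z^n$ reveals $x^n$ and Theorems 1 and 2 are trivial. Otherwise let $q$ be the uniform law on $\mathcal Z_+$.

Define $\sigma(x,z)=q(z)/\mathbf\Pi(x,z)-1$ for $z\in\mathcal Z_+$, and $\sigma(x,z)=-1$ for other $z$. Then
$$q(z)=\mathbf\Pi(x,z)\big(1+\sigma(x,z)\big),\qquad \mathbb E_x\sigma(x,Z)=0.\tag{5}$$
Put $\bar\sigma=\max\{1,\max|\sigma|\}$.

For $x\in\mathcal X^m$ and $z\in\mathcal Z^m$, write $P_x(z)=\prod_j\mathbf\Pi(x_j,z_j)$. Let $z^{j\to y}$ be $z$ with coordinate $j$ replaced by $y$. For $F:\mathcal Z^m\to\mathbb R$ define
$$\mathcal QF(z)=\sum_{j=1}^mq(z_j)\sum_{y\in\mathcal Z}F(z^{j\to y}),\qquad \Delta F=\mathcal QF-mF.$$
Every $F$ satisfies $\sum_z\Delta F(z)=0$. Finally, set
$$R=\lceil\log_2n\rceil,\qquad V=k^{3/2}R^{5/2}.$$

### 4.2 Three lemmas

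**Lemma 1.** *Let $F(z)=\mathbb E_\nu[\phi(X)\mathbf 1\{Z=z\}]$ with $|\phi|\le1$. Then $\sum_z\big(\Delta|F|(z)\big)_+\le\bar\sigma\sqrt m$.*

The proof combines (5) with a discrete form of Kato's inequality.

**Lemma 2.** *Let $m\le\min\{3k,n\}$ and $g(x,z)=\sum_{i=1}^m\phi_i(x_i,z)$ with $|\phi_i|\le1$. There are functions $u,v$ on $\mathcal Z^m$ such that, for all $x$ and $z$:*

1. $u(z)^2\le v(z)\le C(k^2+V)$;
2. $|\mathbb E_xu(Z)-\mathbb E_xg(x,Z)|\le1/n$;
3. $\mathbb E_xv\le C_1(\mathbb E_xg^2+V)$ *and* $\mathbb E_xg^2\le C_1(\mathbb E_xv+V)$, *for a constant $C_1$.*

The proof estimates $g$ at several small levels of added noise and extrapolates to level zero.

**Lemma 3.** *Let $m\le\min\{3k,n\}$, let $g$ be as in (4), and let $0<\lambda\le c/\sqrt{k^2+V}$. Put $\alpha=C\lambda^2V+\lambda/n$. There is a function $\xi$ on $\mathcal Z^m$ such that*
$$\mathbb E_x\,e^{\lambda(\xi(Z)-g(x,Z))}\le e^\alpha\quad\text{for every }x,\qquad\text{and}\qquad \mathbb E_\nu\,e^{-\lambda\xi(Z)}\le e^\alpha.$$

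The function $\xi$ is $u$ minus a multiple of $v$. The proof uses Lemma 2 and Theorem 2.

### 4.3 Proof of the theorems

*Proof of Theorem 2.* For $a,a'\in\hat{\mathcal X}$ put
$$\phi_{i,a,a'}(x)=\mathbf\Lambda(x_i,a)-\mathbf\Lambda(x_i,a'),\qquad F_{i,a,a'}(z)=\mathbb E_\nu[\phi_{i,a,a'}(X)\mathbf 1\{Z=z\}].$$
Fix one such pair $\phi,F$, a point $z$, and functions $\psi_j:\mathcal X\to[-1,1]$. Consider
$$E_j=\mathbb E_\nu[\phi(X)\psi_j(X_j)\mathbf 1\{Z=z\}].$$

If $z_j\notin\mathcal Z_+$, then $z_j$ determines $X_j$ by (P), and so $|E_j|\le|F(z)|$.

If $z_j\in\mathcal Z_+$, full row rank gives coefficients $|\beta_y|\le C$ with $\psi_j(x)\mathbf\Pi(x,z_j)=\sum_y\beta_y\mathbf\Pi(x,y)$ for all $x\in\mathcal X$. Hence $E_j=\sum_y\beta_yF(z^{j\to y})$.

Summing over $j$ gives
$$\sum_j|E_j|\le m|F(z)|+C\,\mathcal Q|F|(z)\le Cm|F(z)|+C\big(\Delta|F|(z)\big)_+.\tag{6}$$

Now expand $g^2$ as a double sum. For each $z$ and $i\in I$, apply (6) with $(a,a')=(f_i(z),b_i(z))$. Take $\psi_j$ to be the $j$-th summand of (4) for $j\in I$, and zero otherwise. This yields
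$$\mathbb E_\nu g^2\le Cm\sum_{i\in I}\sum_z\big|F_{i,f_i(z),b_i(z)}(z)\big|+C\sum_{i\in I}\sum_{a,a'}\sum_z\big(\Delta|F_{i,a,a'}|(z)\big)_+ .$$
Because $b_i$ is Bayes, $F_{i,f_i(z),b_i(z)}(z)\ge0$. The first double sum therefore equals $\mathbb E_\nu g$. The second term is at most $Cm^{3/2}$ by Lemma 1. ∎

*Proof of Theorem 1.* We may assume $kD\log n\le n$, since otherwise (3) is trivial.

**Reduction to a prior.** Consider the finite zero-sum game in which one player picks $x^n$, the other picks a map $\mathcal Z^n\to\hat{\mathcal X}^n$, and the payoff is the probability that (3) fails. By the minimax theorem, it suffices to give, for each law of $X^n$, a randomized denoiser whose failure probability under that law is at most $\delta$. Fix such a law.

**The denoiser.** Cut $\{1,\dots,n\}$ into consecutive *cores* of length $k$, the last possibly shorter. Extend each core by $k$ positions on each side, within $\{1,\dots,n\}$, to form its *block*. The output of a network on a core depends only on the noisy block.

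Split the blocks into three groups by their index modulo 3. Blocks in one group are disjoint, and we treat each group separately.

Put the $T\le 2n/k$ blocks of a group in an independent uniformly random order, and call their contents $(X^{(t)},Z^{(t)})$. Let $\mathcal F_t$ be generated by the order and $Z^{(1)},\dots,Z^{(t)}$. Let $\nu_t$ be the law of $X^{(t)}$ given $\mathcal F_{t-1}$. On core $t$, output the Bayes rule for $\nu_t$ applied to $Z^{(t)}$.

**Comparison with one network.** Set
$$\lambda=c\min\left\{\frac1k,\ \sqrt{\frac{kD\log n}{nV}}\right\},\qquad \delta'=\frac{\delta}{6R}.$$
Since $kD\log n\le n$, this $\lambda$ is admissible in Lemma 3. For $j\ge0$ with $2^j<T$, let epoch $j$ be $\mathcal T_j=\{t:2^j<t\le\min(2^{j+1},T)\}$. There are at most $R$ epochs.

Fix an $\mathcal F_{2^j}$-measurable network. For $t\in\mathcal T_j$, let $g_t$ be its loss on core $t$ minus ours. Given $\mathcal F_{t-1}$, this has the form (4) with prior $\nu_t$. Let $\xi_t$ be the value at $Z^{(t)}$ of the corresponding function from Lemma 3. It is $\mathcal F_t$-measurable.

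Given $X^n$ and $\mathcal F_{t-1}$, the block $Z^{(t)}$ has law $P_{X^{(t)}}$. Lemma 3 thus gives
$$\mathbb E\big[e^{\lambda(\xi_t-g_t)}\mid X^n,\mathcal F_{t-1}\big]\le e^\alpha,\qquad \mathbb E\big[e^{-\lambda\xi_t}\mid\mathcal F_{t-1}\big]\le e^\alpha.$$
Iterate each inequality in its own filtration, and combine the results by the Cauchy–Schwarz inequality:
$$\mathbb E\Big[\exp\Big(-\frac\lambda2\sum_{t\in\mathcal T_j}g_t\Big)\,\Big|\,\mathcal F_{2^j}\Big]\le e^{\alpha|\mathcal T_j|}.\tag{7}$$

**Comparison with all networks.** Classify the networks by their outputs on the first $2^j$ cores. Choose an $\mathcal F_{2^j}$-measurable representative of each of the at most $e^d$ classes. By (7), Markov's inequality and a union bound, with probability at least $1-\delta'$ every representative satisfies
$$-\sum_{t\in\mathcal T_j}g_t\le\frac2\lambda\Big(\alpha|\mathcal T_j|+d+\log\frac1{\delta'}\Big).\tag{8}$$

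Next condition on $Z^n$ and on the unordered set of the first $\min(2^{j+1},T)$ blocks. The epoch is a uniformly random subset containing at most half of them. If two networks differ on at least $h$ of these cores, they agree on the first $2^j$ with probability at most $2^{-h}$.

There are at most $e^{2d}$ pairs of output vectors. Hence, with probability at least $1-\delta'$, every network differs from its representative on at most $CD$ cores of the epoch. Those cores contribute at most $CkD$ to the difference in loss.

Take a union bound over both events, all epochs and the three groups. The first core of each group costs at most $k$. With probability at least $1-\delta$,
$$n\,\mathrm{Reg}(\hat X^n)\le C\Big(\frac nk\lambda V+\frac{D\log n}\lambda+kD\log n\Big)\le C\Big(\sqrt{\frac{nVD\log n}k}+kD\log n\Big).$$
Substituting $V=k^{3/2}R^{5/2}$ gives (3). ∎

## 5 Concluding Remarks and Future Work

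For the architectures and sample sizes described after Theorem 3, the worst-case price of competing with sliding-window networks under (P) is $k^{1/4}\sqrt{W/n}$, up to logarithms. Minimizing the estimated loss can cost a further factor $k^{1/4}$.

Several questions remain open. Our upper and lower bounds do not match when $n$ is much smaller than $k^{3/2}W$. The minimax lower bound is proved only for the erasure channel, and the upper bound only under (P). The most useful next step would be a training objective for Neural DUDE that attains (3).

## Appendix: Detailed Proofs

### A.1 Proof of Lemma 1

By (5), $\Delta P_x(z)=P_x(z)\sum_j\sigma(x_j,z_j)$. Under $P_x$ the summands are independent and centered, so $\|\Delta P_x\|_1\le\bar\sigma\sqrt m$. Since $F=\sum_x\nu(x)\phi(x)P_x$, we also have $\|\Delta F\|_1\le\bar\sigma\sqrt m$.

The operator $\mathcal Q$ has nonnegative coefficients, so
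$$\Delta|F|\ge|\mathcal QF|-m|F|\ge-|\Delta F|.$$
Thus the negative part of $\Delta|F|$ has total mass at most $\bar\sigma\sqrt m$. The positive part has the same mass, because $\sum_z\Delta|F|(z)=0$. ∎

### A.2 Proof of Lemma 2

**Added noise.** Put $\eta_0=1/(4\bar\sigma\sqrt{3kR})$, and let $\eta=t\eta_0$ with $t\in[1/(4R^2),1]$. Then
$$m/\eta\le CV,\qquad m\eta^2\bar\sigma^2\le\frac1{16R}.\tag{9}$$
Draw independent $M_i\sim\mathrm{Bernoulli}(\eta)$. Set $Y_i=Z_i$ if $M_i=0$, and draw $Y_i$ from $q$ if $M_i=1$. The channel from $x_i$ to $Y_i$ is
$$\mathbf\Pi_\eta(x,y)=\mathbf\Pi(x,y)\big(1+\eta\sigma(x,y)\big).$$

If $Y_i\notin\mathcal Z_+$, it reveals $x_i$, and we set $\hat\phi_i=\phi_i(x_i,Y)$. Otherwise set
$$\hat\phi_i=\frac{M_i}{\eta\,q(Y_i)}\sum_{x'}\mathbf\Pi^\dagger(Z_i,x')\,\mathbf\Pi_\eta(x',Y_i)\,\phi_i(x',Y).$$
The sum $\hat g_t=\sum_i\hat\phi_i$ is a function of $(Z,M,Y)$ alone.

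Given $Y$, the pairs $(M_i,Z_i)$ are independent. For $y\in\mathcal Z_+$,
$$\mathbb P_x(M_i=1,Z_i=z\mid Y_i=y)=\frac{\eta\,q(y)\,\mathbf\Pi(x_i,z)}{\mathbf\Pi_\eta(x_i,y)}.$$
Together with $\mathbf\Pi\mathbf\Pi^\dagger=I$, this gives $\mathbb E_x[\hat\phi_i\mid Y]=\phi_i(x_i,Y)$ and $\mathbb E_x[\hat\phi_i^2\mid Y]\le C/\eta$. Hence
$$\mathbb E_x[\hat g_t\mid Y]=g(x,Y),\qquad \mathrm{Var}_x(\hat g_t\mid Y)\le CV.\tag{10}$$
Moreover $|\hat g_t|\le m+C\eta^{-1}\sum_iM_i$, and $M$ is independent of $Z$. Therefore
$$\mathbb E[\hat g_t^2\mid Z]\le C(k^2+V).\tag{11}$$

**Change of measure.** Write $\sigma_j=\sigma(x_j,z_j)$. The law of $Y$ has density $\rho=\prod_j(1+\eta\sigma_j)$ with respect to $P_x$. Let $\mathcal G=\{z:|\eta\sum_j\sigma_j|\le1\}$.

By (9), we have $e^{-2}\le\rho\le e^2$ on $\mathcal G$, and $\mathbb E_x\rho^2\le2$. Hoeffding's inequality gives $P_x(\mathcal G^c)\le2e^{-8R}$. The Cauchy–Schwarz inequality then gives $\mathbb P_x(Y\notin\mathcal G)\le2e^{-4R}$. As $|g|\le n$,
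$$\mathbb E_xg(x,Y)^2\le e^2\,\mathbb E_xg(x,Z)^2+2,\qquad \mathbb E_xg(x,Z)^2\le e^2\,\mathbb E_xg(x,Y)^2+2.\tag{12}$$

**Extrapolation.** For a polynomial $P$ of degree at most $R$, Markov's polynomial inequality says that $\max_{[0,1]}|P'|\le2R^2\max_{[0,1]}|P|$. It follows that $|P(0)|\le2\max_{[1/(4R^2),1]}|P|$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $[1/(4R^2),1]$ with $\|\mu\|\le2$ and $\int P\,d\mu=P(0)$ for all such $P$. Taking $P=1$ shows that $\|\mu\|\ge1$. Define
$$u(z)=\int\mathbb E[\hat g_t\mid Z=z]\,\mu(dt),\qquad v(z)=2\int\mathbb E[\hat g_t^2\mid Z=z]\,|\mu|(dt).$$
These functions do not depend on $x$. Property 1 follows from the Cauchy–Schwarz inequality and (11). Property 3 follows from (10) and (12).

For property 2, expand $\rho$ in powers of $t$. By (10),
$$\mathbb E_x\hat g_t=\sum_{r=0}^mh_rt^r,\qquad h_r=\eta_0^r\,\mathbb E_x\Big[g(x,Z)\sum_{|S|=r}\prod_{j\in S}\sigma(x_j,Z_j)\Big].$$
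Products over distinct sets $S$ are orthogonal under $P_x$. Thus
$$|h_r|\le m(\eta_0\bar\sigma)^r\binom mr^{1/2}\le m4^{-r}.$$
Since $h_0=\mathbb E_xg(x,Z)$, we obtain $|\mathbb E_xu-\mathbb E_xg|\le2m\sum_{r>R}4^{-r}\le1/n$. ∎

### A.3 Proof of Lemma 3

Take $u,v$ from Lemma 2, and put $K=6+3C_1$ and $\xi=u-K\lambda v$. If $c$ is small, property 1 ensures that $K^2\lambda^2v\le1$, $|\lambda\xi|\le1$ and $|\lambda(\xi-g)|\le1$. It also gives
$$\xi^2\le4v,\qquad(\xi-g)^2\le6v+3g^2.$$

We use $e^y\le1+y+y^2$ for $|y|\le1$. By properties 2 and 3,
$$\mathbb E_xe^{\lambda(\xi-g)}\le1+\frac\lambda n+\lambda^2\big((6-K)\mathbb E_xv+3\mathbb E_xg^2\big)\le1+\frac\lambda n+3C_1\lambda^2V.$$

For the second inequality, average properties 2 and 3 over $\nu$ and apply Theorem 2:
$$\mathbb E_\nu e^{-\lambda\xi}\le1+\frac\lambda n-\lambda\mathbb E_\nu g+(K+4)\lambda^2\mathbb E_\nu v\le1+\frac\lambda n-\lambda(1-C\lambda k)\,\mathbb E_\nu g+C\lambda^2V.$$
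The term containing $\mathbb E_\nu g$ is nonpositive, because $\mathbb E_\nu g\ge0$ and $C\lambda k\le1$ for small $c$. ∎

### A.4 A construction for the lower bounds

In this subsection the channel is one of those in Theorem 3 and Proposition 4(b), and the architecture is wide. Put $\ell=\lfloor k/6\rfloor$ and $T=\lfloor n/(6\ell)\rfloor$. Choose integers $r$ and $A$ with
$$1\le r\le\ell,\qquad 1\le A\le\min\{T,\ \omega^2/(64r)\}.$$

A *framed sequence* is a concatenation of frames of length $6\ell$, cut off at length $n$. Frame $t$ has *address* $t\bmod A$. It consists of a *header* of $5\ell$ bits determined by the address, followed by a *payload* of $\ell$ bits. Each address has $J$ or $J+1$ complete frames, where $J=\lfloor T/A\rfloor$. We write $t\in a$ for the complete frames with address $a$.

Call a Boolean circuit *small* if it has fan-in two, size $k^{O(1)}$ and depth $O(\log^2k)$. We use only a fixed list of such circuit families, and $C_0$ is chosen after them.

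**Lemma 4.** *The headers can be chosen so that, for every framed sequence, the following holds with probability at least $1-1/n$. For every small circuit $\Phi$ and every table $\theta_0,\dots,\theta_{A-1}\in\{0,1\}^r$, there is a $\mathbf w$ such that, for all $i\le n-k$:*

- *at a header position, $s_i[\mathbf w]$ is the constant map to $x_i$;*
- *at a payload position with address $a$, $s_i[\mathbf w]$ is the output of $\Phi$ on the place of $i$ in the payload, the other noisy symbols of that payload, and $\theta_a$.*

*Proof.* Place a random word of length $4\ell$ on a cycle of length $6\ell$. A nonzero cyclic shift sends at least $2\ell$ places of the word to places of the word. Among the resulting pairs of places we can choose at least $2\ell/3$ disjoint ones. By Hoeffding's inequality and a union bound, some word disagrees with each of its nonzero shifts in at least $\ell/6$ places.

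Start every header with this word, which we call the marker. In the remaining $\ell$ bits, repeat each of the $R$ binary digits of the address $\lfloor\ell/R\rfloor$ times, and fill the rest with zeros.

To find the phase $i\bmod6\ell$, compare $Z_{i+1}^{i+6\ell}$ with each cyclic placement of the marker. Score $+1$ for an agreement, $-1$ for a disagreement and $0$ for an erasure. The true placement has mean score $4\ell\varrho$, where $\varrho=1/2$ for the erasure channel and $\varrho=1-2p$ for the symmetric channel. Every other placement has mean score at most $(4\ell-\ell/3)\varrho$.

Select the placement with the highest score. Then decode each address digit by a majority of its unerased copies, omitting position $i$. By Hoeffding's inequality, the phase and the address are correct for all $i\le n-k$, except with probability $Cn^2e^{-c\ell/R}\le1/n$. These computations, and the extraction of the payload, have small circuits.

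ReLU nodes simulate Boolean gates, since $a\wedge b=(a+b-1)_+$ and $\neg a=(1-a)_+$. The constant 1 is the sum of the one-hot coordinates of any input symbol, and nonnegative values can be copied from layer to layer. The small circuits therefore fit into $\omega/2$ nodes per layer and $O(\log^2k)$ layers.

It remains to store the table. Let $A_1$ and $A_2$ be the largest powers of two not exceeding $\omega/4$ and $\omega/(4r)$. Then $A_1A_2\ge A$, so the address digits split into a pair $(a_1,a_2)$ with $a_1<A_1$ and $a_2<A_2$.

One layer computes the indicators $e_y=\mathbf 1\{a_1=y\}$ and $e'_{y'}=\mathbf 1\{a_2=y'\}$. The next layer computes
$$\Big(\sum_y\theta_{(y,y'),j}\,e_y+e'_{y'}-1\Big)_+\qquad\text{for }y'<A_2,\ j\le r.$$
Summing over $y'$ gives bit $j$ of $\theta_a$. This uses at most $\omega/2$ further nodes per layer. The output logits are the one-hot encoding of the desired map. ∎

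We also need a moment bound. If $G_1,\dots,G_J$ are i.i.d. with $|G_t|\le\ell$, and $S$ is their sum, then
$$\mathbb E|S|\ge\frac{c\,J\,\mathbb EG_1^2}{\sqrt{J\,\mathbb EG_1^2+\ell^2}}.\tag{13}$$
Indeed, $\mathbb ES^2\ge J\,\mathbb EG_1^2$ and $\mathbb ES^4\le C\,\mathbb ES^2(\mathbb ES^2+\ell^2)$, while Hölder's inequality gives $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}(\mathbb ES^4)^{-1/2}$.

### A.5 Proof of Theorem 3

It suffices to prove the bound for a random framed sequence. Let the payloads $X^{(t)}$ be independent and uniform on the kernel of a matrix $H\in\mathbb F_2^{\lfloor\ell/2\rfloor\times\ell}$.

Given $Z^n$, the payloads remain independent, and each is uniform on the affine space of codewords consistent with its unerased bits. Let $\kappa_t$ be the dimension of this space. Let $U_t$ be the number of coordinates that are not constant on it. Each such coordinate is conditionally a fair bit, so every denoiser makes at least $\frac12\mathbb E\sum_tU_t$ errors on average.

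**The code.** Let $r\le\lceil\sqrt\ell\rceil$. Call frame $t$ *useful* if $1\le\kappa_t\le r$ and $U_t\ge\ell/20$. We claim that some $H$ satisfies
$$\mathbb P(\text{a given frame is useful})\ge cr/\sqrt\ell.\tag{14}$$

Choose $H$ uniformly at random. For each $1\le j\le r$, the payload has exactly $\lfloor\ell/2\rfloor+j$ erasures with probability at least $c/\sqrt\ell$. Given such an erasure set, the corresponding submatrix of $H$ has full row rank with probability at least $1-2^{-j}\ge1/2$. In that case $\kappa_t=j$.

The probability that the code has a nonzero word of weight below $\ell/20$ is at most $2^{0.29\ell-\lfloor\ell/2\rfloor}\le1/4$. So (14) holds on average over $H$, and hence for some $H$.

**The competing networks.** Call an erased place *free* if its column of $H$ lies in the span of the earlier erased columns. There are $\kappa_t$ free places, and each assignment to them extends to exactly one consistent codeword.

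For $\theta\in\{0,1\}^r$, assign the bits of $\theta$ in order to the free places, with zeros if $\theta$ runs out. Call the resulting codeword $\hat x_t(\theta)$.

The free places are found by parallel rank computations. Each bit of $\hat x_t(\theta)$ is then found by testing the solvability of one linear system. Rank over $\mathbb F_2$ has circuits of polynomial size and depth $O(\log^2\ell)$ (Mulmuley, 1987), so the whole circuit is small. In Lemma 4, let $\Phi$ output the map that keeps an unerased symbol and fills an erasure with this bit, computed as if position $i$ were erased.

Put $G_t(\theta)=U_t/2-\mathrm{dist}(X^{(t)},\hat x_t(\theta))$, where dist is the Hamming distance. Then $\mathbb E[G_t(\theta)\mid Z^n]=0$. The best network may choose the table in hindsight, so Lemma 4 gives
$$n\,\mathbb E\,\mathrm{Reg}\ge\sum_a\mathbb E\max_\theta\sum_{t\in a}G_t(\theta)-k-1.\tag{15}$$

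Let $\varepsilon=\omega^2\sqrt k/n$ and $\tau=\min\{1,\sqrt\varepsilon\}$. Since $\tau n\ge k^2$, it remains to bound the sum in (15) below by $c\tau n$.

**Case $\varepsilon\le1/k$.** Take $r=1$ and $A=\lfloor\omega^2/64\rfloor$. Then $J\asymp1/(\varepsilon\sqrt k)\ge\sqrt k$. Let $G'_t=(G_t(0)-G_t(1))/2$. Because each $G_t(\theta)$ is centered,
$$\mathbb E\max_\theta\sum_{t\in a}G_t(\theta)=\mathbb E\Big|\sum_{t\in a}G_t'\Big|.$$
On a useful frame $|G'_t|=U_t/2$, so $\mathbb E(G'_t)^2\ge c\ell^{3/2}$ by (14). By (13), each address contributes at least $c\ell^{3/4}\sqrt J$. The total is at least $cn/\sqrt{J\sqrt k}\ge c\tau n$.

**Case $\varepsilon>1/k$.** Take $r=\lceil\tau\sqrt\ell\rceil\le C\tau\sqrt k$ and $A=\lfloor c_1\tau T\rfloor$. For a small constant $c_1$ we have $Ar\le\omega^2/64$ and $J\ge1/\tau$. By (14), each address has a useful frame with probability at least $c$.

If an address has a useful frame, choose $\theta$ so that the first such frame is decoded exactly. This frame contributes at least $\ell/40$. Its index is a function of $Z^n$, so by conditional independence the other frames contribute zero on average. If there is no useful frame, choose $\theta=0$. The total is at least $cA\ell\ge c\tau n$. ∎

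### A.6 Proof of Proposition 4

We start with a deviation bound. Let the pairs $(X_i,Z_i)$ be independent. Let $|h_i(x,z,s)|\le C$, with $\mathbb Eh_i(X_i,Z_i,s)=0$ for every $s$. Let $N_h[\mathbf w]$ count the indices $i$ for which $h_i(\cdot,\cdot,s_i[\mathbf w])$ is not identically zero. Then, with probability at least $1-\delta$,
$$\Big|\sum_ih_i(X_i,Z_i,s_i[\mathbf w])\Big|\le C\sqrt{kD\,N_h[\mathbf w]}\qquad\text{for all }\mathbf w.\tag{16}$$

To see this, fix a residue class modulo $k+1$ and condition on all pairs outside it. This fixes the contexts of the class and leaves at most $e^d$ vectors of maps. Apply Hoeffding's inequality to each vector, take a union bound over vectors and classes, and sum over classes using the Cauchy–Schwarz inequality.

**(a)** Take $X_i=x_i$ and $h_i=\mathbf L(z,s)-\mathbf\Lambda(x,s(z))$. Then use $\mathrm{Reg}(\hat{\mathbf w})\le2\sup_{\mathbf w}|\bar{\mathbf L}_n[\mathbf w]-\bar{\mathbf\Lambda}_n[\mathbf w]|$ together with (16).

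**(b)** Take $\delta=1/n$, so that $D\le C\Gamma\omega^2$ by (2). Take $r=1$ and $A=\lfloor\omega^2/64\rfloor$. Put $\gamma=\sqrt{k\omega^2/n}\asymp J^{-1/2}$ and $\tau=c_1\gamma$, for a small constant $c_1$. Let the payload bits be i.i.d. $\mathrm{Bernoulli}(p-\tau)$.

Let $s_i^\circ$ be the constant map to $X_i$ at header positions, and the constant map $\mathbf 0$ at payload positions. At a payload position,
$$\mathbb P(X_i=0,Z_i=z)-\mathbb P(X_i=1,Z_i=z)\ge\tau\qquad\text{for }z=0,1.$$
So $s_i^\circ$ is Bayes, and at any position the other reconstruction has posterior excess loss at least $\tau$. Define
$$\Psi[\mathbf w]=\sum_i\big(\mathbf L(Z_i,s_i[\mathbf w])-\mathbf L(Z_i,s_i^\circ)\big).$$

*Step 1: some network has very negative $\Psi$.* With $\beta=2p(1-p)$, direct calculation gives
$$\mathbf L(z,\mathrm{id})-\mathbf L(z,\mathbf 0)=\frac{\beta-z}{1-2p}.$$
Regard the table entries as signs $\theta_a\in\{\pm1\}$. At payload position $i$, use the identity map if $\theta_a\prod_{j\ne i}(-1)^{Z_j}=-1$, where $j$ ranges over the payload. Otherwise use $\mathbf 0$.

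Let $S_t$ count the ones in noisy payload $t$. If $\theta_a=(-1)^{S_t}$, the identity is used exactly at the ones. Otherwise it is used exactly at the zeros. The frame thus contributes $(F_t-\theta_aG_t)/(1-2p)$ to $\Psi$, where
$$F_t=\frac{\beta\ell-S_t}2,\qquad G_t=(-1)^{S_t}\,\frac{(1-\beta)S_t+\beta(\ell-S_t)}2.$$
Here $\mathbb EF_t\le\tau\ell$ and $\beta\ell/2\le|G_t|\le\ell$.

Choose $\theta_a$ to be the sign of $\sum_{t\in a}G_t$. By (13), for small $c_1$, the sum
$$\sum_a\Big(\sum_{t\in a}F_t-\Big|\sum_{t\in a}G_t\Big|\Big)$$
has mean at most $-c\gamma n$. Its variance is at most $CT\ell^2\le C(\gamma n)^2/\omega^2$. The last $k$ positions affect $\Psi$ by $O(k)$. By Chebyshev's inequality and Lemma 4, with probability at least $0.9$ some network has $\Psi\le-c\gamma n$. On this event, so does every minimizer $\hat{\mathbf w}$.

*Step 2: every minimizer often departs from the Bayes rule.* Define
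$$N=\#\{i:s_i[\hat{\mathbf w}]\ne s_i^\circ\},\qquad N'=\#\{i:s_i[\hat{\mathbf w}](Z_i)\ne s_i^\circ(Z_i)\}.$$
The difference $\mathbf L(Z_i,s)-\mathbf L(Z_i,s_i^\circ)$ has nonnegative mean. Applying (16) to its centered version gives $\Psi[\hat{\mathbf w}]\ge-C\sqrt{kDN}$. With Step 1, this yields $N\ge cn/\Gamma$.

If $s\ne s_i^\circ$, then $\mathbb P(s(Z_i)\ne s_i^\circ(Z_i))\ge p$. Applying (16) to the centered indicator of this event gives
$$N'\ge pN-C\sqrt{kDN}\ge cn/\Gamma,$$
where the last inequality uses $n\ge C_0\Gamma^2k\omega^2$.

*Step 3: the departures increase the true loss.* Given $Z^n$, the $X_i$ are independent and the networks have at most $e^d$ output vectors. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$,
$$n\bar{\mathbf\Lambda}_n[\hat{\mathbf w}]-\sum_i\mathbf\Lambda(X_i,s_i^\circ(Z_i))\ge\tau N'-C\sqrt{DN'}.$$
The right side is at least $c\gamma n/\Gamma$, because $\tau^2N'\ge ck\omega^2/\Gamma$ and $k\ge C_0\Gamma^2$.

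By Lemma 4, some network agrees with $s_i^\circ$ at all but $k$ positions. These positions are negligible, since $\gamma n/\Gamma\ge k\omega^2$. Hence $\mathrm{Reg}(\hat{\mathbf w})\ge c\gamma/\Gamma$ for every minimizer, with probability at least $1/2$ under the prior. The same therefore holds for at least one $x^n$. ∎
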